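# Optimal Dimension-Free Trajectory Complexity for Policy Optimization with Sparsity-Type Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite policy optimization maximizes the expected return minus a convex regularizer $Q$. Pham et al. (2020) showed that $\mathcal O(\varepsilon^{-3})$ trajectories suffice to find an $\varepsilon$-stationary point. For general policy classes, this has remained the best rate that does not depend on the number of parameters. We show that the regularizer can lower the exponent. For every convex $Q$, we prove a bound of $\mathcal O(\kappa\varepsilon^{-2})$, where $\kappa$ is a covering exponent of the proximal operator of $Q$. This exponent does not depend on the dimension for the $\ell_1$-norm, the elastic net, the group lasso with bounded groups, or $\ell_p^p$ with $1\le p<2$. For these regularizers we obtain $\mathcal O(\varepsilon^{-2})$ trajectories, with no dimension factor, no logarithm, and no assumption on importance weights. A lower bound shows that this order in $\varepsilon$ is optimal. The output is also an approximate maximizer over a ball whose radius does not shrink with $\varepsilon$. Our main algorithm saves trajectories but is computationally expensive. A variant that only takes proximal gradient steps loses a factor logarithmic in the dimension.

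## 1 Introduction

Policy gradient methods improve a parameterized policy from sampled trajectories, and collecting these trajectories is often the dominant cost. REINFORCE (Williams, 1992) needs $\mathcal O(\varepsilon^{-4})$ of them to bring the gradient norm below $\varepsilon$. Variance reduction lowered this to $\mathcal O(\varepsilon^{-10/3})$ (Papini et al., 2018; Xu et al., 2019) and then to $\mathcal O(\varepsilon^{-3})$ (Shen et al., 2019; Xu et al., 2020).

Pham et al. (2020, Theorem 4.1 and Corollary 4.1) proved the last rate for ProxHSPGA in a composite model, where a convex regularizer such as the $\ell_1$-norm acts on the parameters. Liang and Yang (2024) obtained the same rate for a wider composite model. Zhang et al. (2021) and Paczolay et al. (2024) removed the assumption on importance weights in non-composite settings, again with exponent $3$. This exponent is optimal for unregularized problems when one counts calls to a gradient oracle (Arjevani et al., 2023; Paczolay et al., 2024). Those lower bounds leave room for improvement, since one trajectory can be evaluated at many parameters.

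The known ways to reach exponent $2$ each have a price. Cesani et al. (2026) reach it for the optimality gap, under gradient domination. Montenegro et al. (2026), whose rate is the closest to ours, reach $\tilde{\mathcal O}(\varepsilon^{-2})$ for stationarity by reusing all past trajectories. They have no regularizer and use a cover of the parameter space, so their bound grows with the dimension $q$. In supervised learning, uniform convergence of gradients gives exponent $2$ with a dimension factor or for structured losses (Mei et al., 2018; Foster et al., 2018).

**Table 1.** Trajectories needed for an $\varepsilon$-stationary point. Problem constants, including the regularization weight, are fixed.

| Algorithm | Complexity | Regularizer | Dimension-free |
|---|---|---|---|
| REINFORCE (Williams, 1992) | $\mathcal O(\varepsilon^{-4})$ | none | yes |
| DEF-PG (Paczolay et al., 2024) | $\mathcal O(\varepsilon^{-3})$ | none | yes |
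| ProxHSPGA (Pham et al., 2020) | $\mathcal O(\varepsilon^{-3})$ | convex | yes |
| Liang and Yang (2024) | $\mathcal O(\varepsilon^{-3})$ | convex | yes |
| Montenegro et al. (2026) | $\tilde{\mathcal O}(\varepsilon^{-2})$ for fixed $q$ | none | no |
| **This work** | $\mathcal O(q\varepsilon^{-2})$ | convex | no |
| **This work** | $\boldsymbol{\Theta(\varepsilon^{-2})}$ | $\ell_p^p$, $1\le p<2$ | **yes** |

**Our approach:** The proximal operator of a sparsity-type regularizer maps a small ball into a set that a bounded number of much smaller balls can cover. We use this in two ways. First, it lets us estimate the best objective value near a given point from a dimension-free number of trajectories. Second, it shows that an ascent path can move from one region to only a bounded number of others, so the problem becomes local search on a graph of bounded degree.

An ascent path in this graph may have $1/\varepsilon$ steps. Paying $\varepsilon^{-2}$ trajectories per step would give $\varepsilon^{-3}$ again. We instead look $h$ steps ahead and repeatedly halve $h$. A long look-ahead tolerates a larger error, and the costs form a geometric series.

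Several ingredients are borrowed. The covering condition is modeled on the squeezing and smoothing properties used to construct exponential attractors (Eden et al., 1994; Efendiev et al., 2000). Our estimator combines self-normalized importance sampling, as used by Metelli et al. (2018), with the corrected weights of Metelli et al. (2021). Function values have been used before to shorten a local search (Aldous, 1983; Llewellyn et al., 1989; Lowy et al., 2024). The last step of our algorithm follows Ekeland's principle (Ekeland, 1974).

**Our contribution:**

- (a) We define the proximal dimension $\kappa$ of a regularizer and prove an $\mathcal O(\kappa\varepsilon^{-2})$ bound for every convex regularizer. The guarantee includes approximate local optimality.
- (b) We show that $\kappa$ is independent of $q$ for sparsity-type regularizers. To our knowledge, this is the first dimension-free improvement on $\mathcal O(\varepsilon^{-3})$ for general smooth policies without gradient domination.
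- (c) We prove a matching lower bound in $\varepsilon$, and give an efficient variant that uses $\mathcal O(\varepsilon^{-2}\log q)$ trajectories.

**Paper outline:** Section 2 states the problem. Section 3 gives the assumptions and algorithms, and Section 4 gives the guarantees. The proofs are in the Supplementary Document.

## 2 Model and Problem Statement

**Model:** We consider a Markov decision process with unknown dynamics, reward function $\mathcal R$, discount factor $\gamma$, and horizon $H$. The policy class $\{\pi_\theta:\theta\in\mathbb R^q\}$ is known. Running $\pi_\theta$ produces a trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ with law $p_\theta$ and return $\mathcal R(\tau):=\sum_{t<H}\gamma^t\mathcal R(s_t,a_t)$.

**Composite policy optimization:** Following Pham et al. (2020), we study
$$\max_{\theta\in\mathbb R^q}\big\{F(\theta):=J(\theta)-Q(\theta)\big\},\qquad J(\theta):=\mathbb E_{\tau\sim p_\theta}[\mathcal R(\tau)],\tag{1}$$
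where $Q$ is known. The cost of an algorithm is the number of trajectories it samples.

**Notation:** The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(x,\rho)$ is a closed ball. A set is *$\rho$-separated* if its points are more than $\rho$ apart. A *$\rho$-net* of a set is a maximal $\rho$-separated subset, so every point of the set is within $\rho$ of the net. Nets and maximizers are selected by fixed measurable rules.

## 3 A New Look-Ahead Policy Optimization Algorithm

### 3.1 Assumptions

The first three assumptions are those of Pham et al. (2020).

**Assumption 3.1.** $Q:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex, and $\sup F<\infty$.

**Assumption 3.2.** $|\mathcal R(s,a)|\le R$ for all $s,a$.

**Assumption 3.3.** $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$ for all $s,a,\theta$.

**Units.** Let $\bar R:=R\sum_{t<H}\gamma^t$ and $\Gamma:=(H^2G^2+HM)^{1/2}$. We divide the rewards and $Q$ by $\bar R$ and use $\Gamma\theta$ as the parameter. Thus, unless stated otherwise, $\bar R=\Gamma=1$. An original gradient tolerance $\varepsilon$ becomes $\varepsilon/(\bar R\Gamma)$.

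Since $J$ is bounded, $Q$ is bounded below, and we shift it so that $\inf Q=0$. We fix $\theta_0$ with $Q(\theta_0)\le1$, which takes no samples, and put
$$\Theta_1:=\{Q\le5\},\qquad \Theta:=\{Q\le7\},\qquad \omega_\theta(\tau):=\prod_{t<H}\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta_0}(a_t|s_t)}.$$

**Assumption 3.4.** A constant $W\ge1$ is known such that $\mathbb E_{\tau\sim p_{\theta_0}}[\omega_\theta(\tau)^2]\le W$ for all $\theta\in\Theta$.

**Remark 3.1.** This is the usual bound on the variance of importance weights, imposed on the pairs $(\theta_0,\theta)$ with $\theta\in\Theta$. It is automatic when $\Theta$ is bounded. Indeed, $\mathbb E[\omega_\theta]=1$ and $\omega_\theta\le e^{\|\theta-\theta_0\|}$, so $W=\sup_{\theta\in\Theta}e^{\|\theta-\theta_0\|}$ is valid.

### 3.2 Optimality Condition

We measure stationarity by
$$\operatorname{res}(\theta):=\operatorname{dist}\big(\nabla J(\theta),\partial Q(\theta)\big).$$
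Pham et al. (2020) use the gradient mapping
$$\mathcal G_{\eta'}(\theta):=\tfrac1{\eta'}\big[\operatorname{prox}_{\eta'Q}(\theta+\eta'\nabla J(\theta))-\theta\big].$$
Our criterion is at least as strong. Each $v\in\partial Q(\theta)$ satisfies $\theta=\operatorname{prox}_{\eta'Q}(\theta+\eta'v)$, and proximal operators are nonexpansive. Hence
$$\|\mathcal G_{\eta'}(\theta)\|\le\operatorname{res}(\theta)\quad\text{for every }\eta'>0.\tag{2}$$

### 3.3 The Proximal Dimension of a Regularizer

From now on, $\eta:=1/6$ and $P:=\operatorname{prox}_{\eta Q}$.

**Definition 3.1.** Let $\kappa\ge1$ and $r\in(0,1]$. We say that $Q$ has *proximal dimension $\kappa$ at scale $r$* if the following holds. Whenever $\operatorname{dist}(z,\Theta)\le1$ and $0<\rho\le r$, every $\rho$-separated subset of $P(\mathbb B(z,20\rho))$ has at most $e^\kappa$ points.

This is a property of $Q$ alone. We also write $\mathcal N$ for the largest size of an $(r/8)$-separated subset of $\Theta$, which may be infinite.

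Split the coordinates into blocks $\theta_{[j]}$ of size at most $b$. A *sparsity-type* regularizer has the form
$$Q(\theta)=\sum_j\Big[\lambda\|\theta_{[j]}\|^p+\chi_j(\theta_{[j]})\Big],\qquad 1\le p<2,\quad 0<\lambda\le1,\tag{3}$$
where each $\chi_j$ is closed and convex with $\chi_j\ge0=\chi_j(0)$. A weight larger than $1$ can be absorbed into $\chi_j$. This family contains the $\ell_1$-norm, $\ell_p^p$, the elastic net, and the group lasso. It also allows sign or box constraints that contain the origin.

**Proposition 3.1.**

- (a) Every $Q$ has proximal dimension $5q$ at scale $1$.
- (b) For (3), we may take $\kappa=\mathcal O_p(b\lambda^{-2/(2-p)})$ and $r=c_p\lambda^{1/(2-p)}$, where $c_p>0$ depends only on $p$. Moreover, $\log\mathcal N=\mathcal O_{p,\lambda,b}(\log 2q)$.
- (c) For the nuclear norm $\lambda\|\theta\|_*$ on $q_1\times q_2$ matrices with $0<\lambda\le1$, we may take $\kappa=\mathcal O((q_1+q_2)/\lambda^2)$ and $r=1$.

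### 3.4 The Surrogate Estimator

Given $\zeta\in(0,1]$ and $u\ge1$, set
$$\xi:=\zeta/1600,\qquad n:=\lceil Wu/\xi^2\rceil,\qquad K:=W/\xi.$$
A *$(\zeta,u)$-surrogate* is built from $n$ fresh trajectories $\tau_i\sim p_{\theta_0}$ as
$$\widehat J(\theta):=\frac{\sum_{i=1}^n w_\theta(\tau_i)\mathcal R(\tau_i)}{\sum_{i=1}^n w_\theta(\tau_i)},\qquad w_\theta:=\frac{\omega_\theta}{1+\omega_\theta/K}.\tag{4}$$
We write $\widehat F:=\widehat J-Q$ and
$$\operatorname{err}(\theta):=\max\big\{|\widehat J(\theta)-J(\theta)|,\ \|\nabla\widehat J(\theta)-\nabla J(\theta)\|\big\}.$$

### 3.5 The Complete Algorithm

Let $\alpha:=r/2$. For $f$ equal to $J$ or to a surrogate, define
$$\Phi_f(x):=\arg\max_\theta\Big\{f(\theta)-Q(\theta)-\tfrac1{2\eta}\|\theta-x\|^2\Big\},\qquad z_f(x):=x+\eta\nabla f(\Phi_f(x)),$$
$$V_f(x):=\max_\theta\Big\{f(\theta)-Q(\theta)-\tfrac1{2\eta}\operatorname{dist}\big(\theta,\mathbb B(x,\alpha)\big)^2\Big\}.\tag{5}$$
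Both objectives are upper semicontinuous and tend to $-\infty$, so the maxima exist. The first is strongly concave by Lemma 4.1 below. Hence $\Phi_f(x)$ is the unique solution of $\theta=P(x+\eta\nabla f(\theta))$, and $\Phi_f(x)=P(z_f(x))$. The *local value* $V_f(x)$ is an upper bound for $f-Q$ on $\mathbb B(x,\alpha)$.

In a directed graph, let $N_h(x)$ be the set of vertices reachable from $x$ in at most $h$ steps, including $x$. The *look-ahead gain* is
$$g^f_h(x):=\max_{y\in N_h(x)}V_f(y)-V_f(x).$$

> **Algorithm 1** (Look-ahead halving)
>
> 1. **Initialization:** Given $\varepsilon$ and $\delta$, set $\zeta:=10^{-3}r\varepsilon$, $m:=\lceil\log_2(3/\zeta)\rceil$, $T:=2^m$, and $u:=\kappa+\log(50/\delta)$.
> 2. **Graph:** Draw an $(\alpha,Tu)$-surrogate $\widetilde J$. Start with the vertex $\theta_0$ at level $0$. For $i=0,\dots,T-1$ and each vertex $x$ at level $i$, take an $(\alpha/4)$-net of $\Theta_1\cap P(\mathbb B(z_{\widetilde J}(x),4\alpha))$. For each point $c$ of this net:
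>    - If no existing vertex is within $\alpha/4$ of $c$, add $c$ as a vertex at level $i+1$.
>    - Draw an edge from $x$ to one vertex within $\alpha/4$ of $c$.
> 3. **Halving:** Set $x_m:=\theta_0$. For $j=m-1,\dots,0$:
>    - Set $h:=2^j$ and $\zeta_j:=\min\{\alpha,h^{2/3}\zeta\}$. Draw a $(\zeta_j,2hu)$-surrogate $\widehat J$.
>    - Let $x'$ maximize $V_{\widehat J}$ over $N_h(x_{j+1})$.
>    - Let $x_j$ be whichever of $x_{j+1}$ and $x'$ has the smaller gain $g^{\widehat J}_h$.
> 4. **Output:** Draw a $(\zeta,u)$-surrogate $\widehat J$. Let $\widehat\theta$ attain $V_{\widehat J}(x_0)$ in (5). Return a maximizer $\widetilde\theta$ of $\widehat F(\theta)-\frac\varepsilon2\|\theta-\widehat\theta\|$ over $\mathbb B(\widehat\theta,\alpha/2)$.

The graph has at most $\mathcal N$ vertices, whatever $\varepsilon$ is. Steps 3 and 4 solve nonconcave problems globally. This takes no further trajectories, but it can be expensive.

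### 3.6 Single-batch variant

When $\Theta$ is bounded, the global searches can be avoided.

> **Algorithm 2** (Single-batch proximal gradient)
>
> 1. Draw one $(\varepsilon/2,\ \kappa+\log(6\mathcal N/\delta))$-surrogate $\widehat J$.
> 2. Iterate $\theta_{t+1}:=P(\theta_t+\eta\nabla\widehat J(\theta_t))$ until $\|\theta_{t+1}-\theta_t\|\le\varepsilon/18$.
> 3. Return $\widetilde\theta:=\theta_{t+1}$.

## 4 Convergence Analysis

In Sections 4.1 and 4.2, Assumptions 3.1–3.4 hold and $Q$ has proximal dimension $\kappa$ at scale $r$.

### 4.1 Properties of the surrogate estimator

In this subsection, $\widehat J$ is a $(\zeta,u)$-surrogate with arbitrary $\zeta\in(0,1]$ and $u\ge\kappa$.

**Lemma 4.1 (Basic properties).**

- (a) For every sample, $f\in\{J,\widehat J\}$ satisfies $|f|\le1$, $\|\nabla f\|\le1$, and $\|\nabla^2f\|\le3$ on $\mathbb R^q$. In particular, $\operatorname{err}$ is $6$-Lipschitz.
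- (b) For fixed $\theta\in\Theta$, we have $\operatorname{err}(\theta)\le\zeta$ with probability at least $1-2e^{-u}$.

The next lemma controls the error at points that depend on the sample. Let $\Pi_x$ denote the projection onto $\mathbb B(x,\alpha)$.

**Lemma 4.2 (Localization).** Fix $y_0\in\Theta$. Let $A$ be the identity, or $\Pi_x$ for a fixed $x\in\Theta$. With probability at least $1-6e^{-u}$, we have $\operatorname{err}(y_0)\le\zeta$, and all pairs $(\theta,v)$ with
$$\theta\in\Theta\cap\mathbb B(y_0,2r),\qquad \theta=P\big(A\theta+\eta(\nabla\widehat J(\theta)+v)\big)\tag{6}$$
satisfy $\operatorname{err}(\theta)\le\max\{\zeta,\|v\|\}$.

**Lemma 4.3 (Local values).** Fix $x\in\Theta_1$ and suppose $\zeta\le\alpha$. With probability at least $1-8e^{-u}$, we have $|V_{\widehat J}(x)-V_J(x)|\le\zeta$, and every point attaining $V_{\widehat J}(x)$ lies in $P(\mathbb B(z_J(x),7\alpha/3))$.

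### 4.2 Complexity Estimates

Here $\zeta$ and $u$ take the values set in Algorithm 1.

**Lemma 4.4 (The graph).** Every vertex has out-degree at most $e^\kappa$. With probability at least $1-4e^{\kappa-u}$, every vertex $x$ satisfies $\|z_{\widetilde J}(x)-z_J(x)\|\le4\alpha/3$.

**Lemma 4.5 (One-stage analysis).** Suppose that $|V_{\widehat J}-V_J|\le\zeta_j$ on $N_{2h}(x_{j+1})$ at stage $j$. Then
$$g^J_h(x_j)\le\tfrac12g^J_{2h}(x_{j+1})+3\zeta_j\qquad\text{and}\qquad V_J(x_j)\ge V_J(x_{j+1})-2\zeta_j.$$

We can now state the main result.

**Theorem 4.1.** Let $0<\varepsilon\le r$ and $0<\delta<1$. For an absolute constant $C$, Algorithm 1 samples at most
$$\mathcal T_{\rm traj}=C\,\frac{W\big(\kappa+\log(1/\delta)\big)}{r^2\,\varepsilon^2}$$
trajectories. With probability at least $1-\delta$, its output satisfies
$$\operatorname{res}(\widetilde\theta)\le\varepsilon\qquad\text{and}\qquad F(\theta)\le F(\widetilde\theta)+\varepsilon\quad\text{for all }\theta\in\mathbb B(\widetilde\theta,r/8).$$

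The second conclusion does not follow from stationarity. It excludes any saddle point from which a gain of more than $\varepsilon$ is available within distance $r/8$.

**Theorem 4.2.** Suppose $\mathcal N<\infty$, and let $0<\varepsilon\le1$ and $0<\delta<1$. Algorithm 2 uses $\mathcal O\big(W(\kappa+\log(\mathcal N/\delta))\varepsilon^{-2}\big)$ trajectories and at most $1+216\varepsilon^{-2}$ proximal steps. With probability at least $1-\delta$, it returns a point with $\operatorname{res}(\widetilde\theta)\le\varepsilon$.

The next statement uses the mean-square criterion of Pham et al. (2020).

**Corollary 4.1.** Let $0<\varepsilon\le r$. With $\mathcal O(W\kappa r^{-2}\varepsilon^{-2})$ trajectories in expectation, one can find $\widetilde\theta$ such that $\mathbb E\|\mathcal G_{\eta'}(\widetilde\theta)\|^2\le\varepsilon^2$ for every $\eta'>0$. For a regularizer (3) and $\theta_0=0$, Assumptions 3.1–3.3 alone suffice, and the bound is
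$$\mathcal O_p\big(W\,b\,\lambda^{-4/(2-p)}\,\varepsilon^{-2}\big),$$
where one can always take $W\le\exp((7/\lambda)^{1/p})$. This bound does not depend on $q$ or on the sizes of the state and action spaces.

For example, take $Q=\lambda\|\theta\|_1$ with $\lambda\le\bar R\Gamma$ in the original units. The bound then reads $\mathcal O\big(W(\bar R\Gamma/\lambda)^4(\bar R\Gamma/\varepsilon)^2\big)$.

### 4.3 A Matching Lower Bound

The following result is stated in the original units.

**Theorem 4.3.** Let $Q=\lambda\|\theta\|_p^p$ with $1\le p<2$ and $0<\lambda\le1/8$, and let $\eta'>0$. There are $c,\varepsilon_0>0$, depending only on $p,\lambda,\eta'$, such that the following holds for all $q\ge1$ and $0<\varepsilon\le\varepsilon_0$. There are two MDPs with a common policy class, with $H=R=G=1$, $M=2$, and all importance weights at most $3$. Any algorithm that achieves $\mathbb E\|\mathcal G_{\eta'}(\widetilde\theta)\|^2\le\varepsilon^2$ on both uses at least $c\varepsilon^{-2}$ trajectories in expectation on one of them.

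## 5 Conclusion

For sparsity-type regularizers, the dimension-free trajectory complexity of composite policy optimization improves from $\mathcal O(\varepsilon^{-3})$ to the optimal $\mathcal O(\varepsilon^{-2})$.

The result has three limits. First, optimality concerns $\varepsilon$ at a fixed regularization weight. We do not claim that the dependence on $\lambda$ or $W$ is sharp, and the automatic bound on $W$ is exponential. Second, for $Q=0$ or a weak Tikhonov penalty we only have $\kappa=\mathcal O(q)$, so ProxHSPGA keeps the better guarantee when $q$ is large. Third, we do not know whether an algorithm as simple as Algorithm 2 can avoid the factor $\log q$.

---

# Supplementary Document

## A Convergence Analysis

We use the Hilbert-space Bernstein inequality, which follows from Pinelis (1994, Theorem 3.4). Let $Z_1,\dots,Z_n$ be independent and centered, with $\|Z_i\|\le L$ and $\mathbb E\|Z_i\|^2\le s^2$. Then, with probability at least $1-2e^{-t}$,
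$$\Big\|\frac1n\sum_iZ_i\Big\|\le\sqrt{\frac{2s^2t}{n}}+\frac{2Lt}{3n}.\tag{7}$$

### A.1 Proof of Lemma 4.1: Basic Properties of the Surrogate

**(a)** Let $\ell_\theta:=\log\omega_\theta$. Then $\|\nabla\ell_\theta\|\le HG$ and $\|\nabla^2\ell_\theta\|\le HM$, where $H^2G^2+HM=1$. With expectations under $p_{\theta_0}$,
$$\nabla J=\mathbb E[\omega\mathcal R\nabla\ell],\qquad \nabla^2J=\mathbb E\big[\omega\mathcal R(\nabla\ell\nabla\ell^\top+\nabla^2\ell)\big],\qquad \mathbb E[\omega\nabla\ell]=0.$$
Differentiation under the expectation is justified by $\omega_\theta\le e^{\|\theta-\theta_0\|}$. The bounds for $J$ follow.

Next, $\log w_\theta=\varphi(\ell_\theta)$ with $\varphi(t):=t-\log(1+e^t/K)$. We have $0<\varphi'<1$ and $|\varphi''|\le1/4$. Thus $\sigma_\theta:=\nabla\log w_\theta$ satisfies
$$\|\sigma_\theta\|\le HG\le1,\qquad \|\nabla\sigma_\theta\|\le HM+H^2G^2/4\le1.$$
Let $\nu_i\propto w_\theta(\tau_i)$ be the normalized weights. Write $\mathcal R_i$ and $\sigma_i$ for the values at $\tau_i$, and let $\bar\sigma:=\sum_i\nu_i\sigma_i$. Since $\nabla\nu_i=\nu_i(\sigma_i-\bar\sigma)$,
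$$\nabla\widehat J=\sum_i\nu_i\mathcal R_i(\sigma_i-\bar\sigma),\qquad \nabla^2\widehat J=\sum_i\nu_i(\mathcal R_i-\widehat J)\big[(\sigma_i-\bar\sigma)(\sigma_i-\bar\sigma)^\top+\nabla\sigma_i\big].$$
Also $\sum_i\nu_i\|\sigma_i-\bar\sigma\|^2\le H^2G^2$. Hence $|\widehat J|\le1$, $\|\nabla\widehat J\|\le1$, and $\|\nabla^2\widehat J\|\le2(\frac54H^2G^2+HM)\le3$.

**(b)** Define the random vector
$$X_\theta:=w_\theta\cdot(1,\mathcal R,\sigma_\theta,\mathcal R\sigma_\theta).$$
Let $\overline X_\theta=(c_0,c_1,d_0,d_1)$ be its sample mean, and let $Z_\theta:=\overline X_\theta-\mathbb EX_\theta$. From $c_0\widehat J=c_1$ and $c_0\nabla\widehat J=d_1-\widehat Jd_0$, we get
$$\widehat J-J=(c_1-J)+(1-c_0)\widehat J,\qquad \nabla\widehat J-\nabla J=(d_1-\nabla J)-\widehat Jd_0+(1-c_0)\nabla\widehat J.$$
By (a), it follows that $\operatorname{err}(\theta)\le2\|\overline X_\theta-(1,J,0,\nabla J)\|$.

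The vector $(1,J,0,\nabla J)$ is the mean of $X^\circ_\theta:=\omega_\theta\cdot(1,\mathcal R,\nabla\ell_\theta,\mathcal R\nabla\ell_\theta)$. We have $w=\varphi'\omega$, $w\sigma=(\varphi')^2\omega\nabla\ell$, and $1-\varphi'\le\omega/K$. Therefore $\|X_\theta-X_\theta^\circ\|\le4\omega_\theta^2/K$, whose mean is at most $4\xi$ on $\Theta$. This gives
$$\operatorname{err}(\theta)\le2\|Z_\theta\|+8\xi\qquad(\theta\in\Theta).\tag{8}$$

Now fix $\theta,\theta'\in\Theta$, and let $Y(\tau)$ satisfy $\|Y\|\le c\max\{w_\theta,w_{\theta'}\}$. Then $\|Y\|\le cK$ and $\mathbb E\|Y\|^2\le2c^2W$. By (7), for every $k\ge1$, its sample mean satisfies
$$\mathbb P\big(\|\overline Y-\mathbb EY\|>4ck\xi\big)\le2e^{-ku}.\tag{9}$$
Take $Y=X_\theta$, $c=2$, and $k=1$. With probability at least $1-2e^{-u}$, we get $\|Z_\theta\|\le8\xi$, and so $\operatorname{err}(\theta)\le24\xi\le\zeta$. $\square$

### A.2 Proof of Lemma 4.2: Localization

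We first build a tree that does not depend on the sample. Let $\rho_i:=2^{1-i}r$. The root, at depth $0$, is $y_0$. For a node $y$ at depth $i$, take a $\rho_{i+1}$-net of
$$S_y:=\Theta\cap P\big(\mathbb B(Ay+\eta\nabla J(y),\,20\rho_{i+1})\big).$$
The children of $y$ are the points of this net within $\frac32\rho_i$ of $y$. The center of the ball is within $\alpha+\frac16\le1$ of $\Theta$, and $\rho_{i+1}\le r$. By Definition 3.1, there are at most $e^{\kappa i}$ nodes at depth $i$.

Next we bound the error on the tree. Both $\log w_\theta$ and $\sigma_\theta$ are $1$-Lipschitz in $\theta$, so
$$\|X_\theta-X_{\theta'}\|\le4\max\{w_\theta,w_{\theta'}\}\,\|\theta-\theta'\|.$$
A node $y'$ at depth $i\ge1$ is within $6\cdot2^{-i}$ of its parent $y$. Apply (9) with $c=24\cdot2^{-i}$ and $k=2i$. This gives $\|Z_{y'}-Z_y\|\le192\,i\,2^{-i}\xi$, except with probability $2e^{-2iu}$. Also $\|Z_{y_0}\|\le8\xi$, except with probability $2e^{-u}$. Since $u\ge\kappa\ge1$, the total failure probability is at most
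$$2e^{-u}+2\sum_{i\ge1}e^{\kappa i-2iu}\le6e^{-u}.$$
Outside this event, every node satisfies $\|Z_y\|\le8\xi+384\xi$. By (8),
$$\operatorname{err}(y)\le792\xi\le\zeta/2\quad\text{at every node }y.\tag{10}$$

Finally, let $(\theta,v)$ satisfy (6), and put $\beta:=\max\{\zeta,\|v\|\}$. Suppose that a node $y$ at depth $i$ is within $\rho_i$ of $\theta$, as is true for $i=0$. If $\rho_i\ge\beta/12$, then Lemma 4.1(a), (10), and the nonexpansiveness of $A$ give
$$\big\|A\theta+\eta(\nabla\widehat J(\theta)+v)-Ay-\eta\nabla J(y)\big\|\le\rho_i+\tfrac16\big(3\rho_i+\tfrac32\beta\big)\le\tfrac92\rho_i\le20\rho_{i+1}.$$
Hence $\theta\in S_y$, and some net point $y'$ is within $\rho_{i+1}$ of $\theta$. This point is within $\frac32\rho_i$ of $y$, so it is a child of $y$.

We continue down to the first depth $i$ with $\rho_i<\beta/12$. There, $\operatorname{err}(\theta)\le\zeta/2+6\rho_i\le\beta$. $\square$

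### A.3 Proof of Lemma 4.3: Estimating Local Values

We begin with two facts. First, let $x\in\Theta_1$, and let $\theta$ equal $\Phi_f(x)$ or attain $V_f(x)$. Comparing $\theta$ with $x$ gives $f(\theta)-Q(\theta)\ge f(x)-Q(x)$. Thus $Q(\theta)\le7$, that is, $\theta\in\Theta$.

Second, for all $x,x'$ and for $f$ equal to $J$ or to a surrogate,
$$\|z_f(x')-z_J(x)\|\le2\|x'-x\|+\tfrac13\big\|\nabla f(\Phi_J(x))-\nabla J(\Phi_J(x))\big\|.\tag{11}$$
To see this, call the left side $D$ and the last norm $E$. Since $P$ is nonexpansive, $\|\Phi_f(x')-\Phi_J(x)\|\le D$. Hence $D\le\|x'-x\|+\frac16(3D+E)$, which is (11).

Now apply Lemma 4.2 with $y_0=\Phi_J(x)$ and $A=\Pi_x$. Let $\widehat\theta$ attain $V_{\widehat J}(x)$. The penalty in (5) has gradient $(\theta-\Pi_x\theta)/\eta$, so the optimality condition reads
$$\widehat\theta=P\big(\Pi_x\widehat\theta+\eta\nabla\widehat J(\widehat\theta)\big).$$
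Thus $\widehat\theta=\Phi_{\widehat J}(x')$ for $x':=\Pi_x\widehat\theta$. By (11),
$$\|z_{\widehat J}(x')-z_J(x)\|\le2\alpha+\zeta/3\le7\alpha/3.$$
This proves the second claim.

It also shows that $\|\widehat\theta-y_0\|\le7\alpha/3\le2r$. Hence (6) holds with $v=0$, so $\operatorname{err}(\widehat\theta)\le\zeta$ and $V_{\widehat J}(x)\le V_J(x)+\zeta$. For the reverse inequality, apply Lemma 4.1(b) at a fixed point attaining $V_J(x)$. The failure probabilities sum to $8e^{-u}$. $\square$

### A.4 Proof of Lemma 4.4: Accuracy of the Graph

Every vertex $x$ lies in $\Theta_1$, and $\|z_{\widetilde J}(x)-x\|\le1/6$. The degree bound follows from Definition 3.1 with $\rho=\alpha/4$.

The graph depends on $\widetilde J$, so we compare it with deterministic sets. Let $D_0:=\{\theta_0\}$. Let $D_{i+1}$ be the union, over $y\in D_i$, of $(\alpha/4)$-nets of $\Theta_1\cap P(\mathbb B(z_J(y),5\alpha))$. Definition 3.1 gives $|D_i|\le e^{\kappa i}$.

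By Lemma 4.1(b), the error of $\widetilde J$ is at most $\alpha$ at $\Phi_J(y)$ for all $y\in D_0\cup\dots\cup D_T$, except with probability
$$2e^{\kappa T}\cdot2e^{-Tu}\le4e^{\kappa-u}.$$
Assume that these error bounds hold. We show by induction that every vertex $x$ at level $i$ is within $\alpha/4$ of some $y\in D_i$. This is clear for $i=0$. For such a pair, (11) gives
$$\|z_{\widetilde J}(x)-z_J(y)\|\le5\alpha/6,\qquad \|z_J(x)-z_J(y)\|\le\alpha/2.\tag{12}$$
Hence $\mathbb B(z_{\widetilde J}(x),4\alpha)\subseteq\mathbb B(z_J(y),5\alpha)$. Every vertex created from $x$ is therefore within $\alpha/4$ of $D_{i+1}$, which completes the induction. Adding the two bounds in (12) proves the lemma. $\square$

### A.5 Proof of Lemma 4.5: One Halving Stage

Write $x:=x_{j+1}$. We have $g_h^{\widehat J}(x)=V_{\widehat J}(x')-V_{\widehat J}(x)$ and $N_h(x')\subseteq N_{2h}(x)$. Therefore
$$g_h^{\widehat J}(x)+g_h^{\widehat J}(x')\le g_{2h}^{\widehat J}(x).$$
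The point $x_j$ attains the smaller of the two terms on the left. Each of these three gains differs from its true value by at most $2\zeta_j$. Thus
$$g_h^J(x_j)\le\tfrac12g_{2h}^{\widehat J}(x)+2\zeta_j\le\tfrac12g^J_{2h}(x)+3\zeta_j.$$
The second claim follows from $V_{\widehat J}(x_j)\ge V_{\widehat J}(x)$. $\square$

### A.6 Proof of Theorem 4.1: Guarantee for Algorithm 1

**Trajectory count.** Since $T<6/\zeta$, the three sampling steps use at most a constant times
$$Wu\Big[\frac T{\alpha^2}+\sum_{j<m}\Big(\frac{2^j}{\alpha^2}+\frac{2^{-j/3}}{\zeta^2}\Big)+\frac1{\zeta^2}\Big]=\mathcal O\Big(\frac{Wu}{r^3\varepsilon}+\frac{Wu}{r^2\varepsilon^2}\Big)$$
trajectories. As $\varepsilon\le r$, this is the claimed bound.

**The good event.** Each surrogate uses fresh trajectories, so our lemmas apply conditionally on the past. Note that $|N_h(x)|\le2e^{\kappa h}$. We require four events.

1. The event of Lemma 4.4. It fails with probability at most $4e^{\kappa-u}$.
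2. At each stage $j$, the event of Lemma 4.3 at all vertices of $N_{2h}(x_{j+1})$. The total failure probability is at most $\sum_j16e^{2^{j+1}(\kappa-u)}\le16e^{\kappa-u}$.
3. For the last surrogate, the event of Lemma 4.3 at all vertices of $N_1(x_0)$. It fails with probability at most $16e^{\kappa-u}$.
4. For the last surrogate, the event of Lemma 4.2 with $y_0=\Phi_J(x_0)$ and $A$ the identity. It fails with probability at most $6e^{-u}$.

All four hold with probability at least $1-42e^{\kappa-u}\ge1-\delta$. We assume them from now on.

**The final vertex.** We have $V_J\le1$ everywhere and $V_J(\theta_0)\ge F(\theta_0)\ge-2$. Thus $g_T^J(\theta_0)\le3$. Unrolling Lemma 4.5 gives
$$g_1^J(x_0)\le\frac3T+3\sum_{j<m}2^{-j}\zeta_j\le\zeta+3\zeta\sum_{j\ge0}2^{-j/3}\le16\zeta.\tag{13}$$
Moreover,
$$\sum_{j<m}\zeta_j\le\frac{\zeta T^{2/3}}{2^{2/3}-1}\le6\zeta^{1/3}\le0.6,$$
so the same lemma gives $V_J(x_0)\ge-3.2$. For the last surrogate,
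$$\widehat F(\widetilde\theta)\ge\widehat F(\widehat\theta)\ge V_{\widehat J}(x_0)\ge V_J(x_0)-\zeta\ge-4.\tag{14}$$
Hence $\widehat\theta$ and $\widetilde\theta$ lie in $\Theta_1$.

**A neighbor close to $\widehat\theta$.** An edge raises the level by at most one. So $x_0$ has level at most $\sum_{j<m}2^j=T-1$, and Step 2 has drawn its outgoing edges. By Lemmas 4.3 and 4.4, and because $\frac73+\frac43\le4$,
$$\widehat\theta\in\Theta_1\cap P\big(\mathbb B(z_{\widetilde J}(x_0),4\alpha)\big).$$
Thus $\widehat\theta$ is within $\alpha/4$ of a net point, and within $\alpha/2$ of some $y\in N_1(x_0)$. Every $\theta\in\mathbb B(\widehat\theta,\alpha/2)$ therefore lies in $\mathbb B(y,\alpha)$. For such $\theta$, (13) and (14) give
$$F(\theta)\le V_J(y)\le\widehat F(\widehat\theta)+17\zeta,\qquad \widehat F(\theta)\le V_{\widehat J}(y)\le\widehat F(\widehat\theta)+18\zeta.\tag{15}$$

**Stationarity.** The definition of $\widetilde\theta$ and (15) give $\frac\varepsilon2\|\widetilde\theta-\widehat\theta\|\le18\zeta$. Hence $\|\widetilde\theta-\widehat\theta\|\le0.036\,r\le\alpha/4$, and the ball constraint in Step 4 is inactive. The optimality condition yields a vector $v$ with
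$$\|v\|\le\varepsilon/2,\qquad \nabla\widehat J(\widetilde\theta)+v\in\partial Q(\widetilde\theta).$$
Also $\|\widetilde\theta-\Phi_J(x_0)\|\le\alpha/4+7\alpha/3\le2r$. So (6) holds with $A$ the identity, and $\operatorname{err}(\widetilde\theta)\le\varepsilon/2$. Therefore
$$\operatorname{res}(\widetilde\theta)\le\|v\|+\operatorname{err}(\widetilde\theta)\le\varepsilon.$$

**Local optimality.** If $\|\theta-\widetilde\theta\|\le r/8=\alpha/4$, then $\theta\in\mathbb B(\widehat\theta,\alpha/2)$. By (14) and (15),
$$F(\theta)\le\widehat F(\widetilde\theta)+17\zeta\le F(\widetilde\theta)+\varepsilon/2+17\zeta\le F(\widetilde\theta)+\varepsilon.\qquad\square$$

### A.7 Proof of Theorem 4.2: Guarantee for Algorithm 2

Let $d_t:=\theta_{t+1}-\theta_t$. Then $\nabla\widehat J(\theta_t)-6d_t\in\partial Q(\theta_{t+1})$. The convexity of $Q$ and Lemma 4.1(a) give
$$\widehat F(\theta_{t+1})\ge\widehat F(\theta_t)+\tfrac92\|d_t\|^2.$$
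Each step before the last therefore gains at least $\varepsilon^2/72$, while the total gain is at most $3$. This proves the iteration bound. It also shows that $Q(\theta_t)\le3$ throughout.

At termination, $v:=\nabla\widehat J(\theta_t)-\nabla\widehat J(\theta_{t+1})-6d_t$ satisfies $\|v\|\le9\|d_t\|\le\varepsilon/2$ and $\nabla\widehat J(\widetilde\theta)+v\in\partial Q(\widetilde\theta)$.

Apply Lemma 4.2, with $A$ the identity, at each point of a fixed $(r/8)$-net of $\Theta$. All these events hold with probability at least $1-\delta$. One net point is within $2r$ of $\widetilde\theta$, so $\operatorname{err}(\widetilde\theta)\le\varepsilon/2$ and $\operatorname{res}(\widetilde\theta)\le\varepsilon$. The trajectory count is that of the single surrogate. $\square$

### A.8 Proof of Corollary 4.1: The Mean-Square Criterion

Let $\varepsilon':=\varepsilon/3$, and repeat the following round independently until it accepts.

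1. Run Algorithm 1 with tolerance $\varepsilon'$ and $\delta=1/4$, obtaining $\theta$.
2. Let $v$ be the mean of $\mathcal R(\tau)\nabla\ell_\theta(\tau)$ over $\lceil4/\varepsilon'^2\rceil$ fresh trajectories from $p_\theta$.
3. Accept $\theta$ if $\operatorname{dist}(v,\partial Q(\theta))\le2\varepsilon'$.

Given $\theta$, we have $\mathbb E\|v-\nabla J(\theta)\|^2\le\varepsilon'^2/4$. By Markov's inequality, a round accepts with probability at least $(3/4)^2>1/2$. The expected number of rounds is thus at most $2$.

The squared error of $v$ in the accepting round is at most the sum of the squared errors over all executed rounds. That sum has mean at most $\varepsilon'^2/2$. Since $\operatorname{res}(\widetilde\theta)\le2\varepsilon'+\|v-\nabla J(\widetilde\theta)\|$, we obtain
$$\mathbb E[\operatorname{res}(\widetilde\theta)^2]\le8\varepsilon'^2+\varepsilon'^2=\varepsilon^2.$$
The first claim now follows from (2).

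For (3), every $\theta\in\Theta$ satisfies $\|\theta\|\le(\sum_j\|\theta_{[j]}\|^p)^{1/p}\le(7/\lambda)^{1/p}$. Remark 3.1 and Proposition 3.1(b) give the second claim. $\square$

## B Proof of Proposition 3.1: Proximal Dimension of Standard Regularizers

Fix $z$ and $\rho$ as in Definition 3.1. Suppose that a subspace $E$ satisfies
$$\operatorname{dist}\big(P(z')-P(z),E\big)\le\rho/4\quad\text{for all }z'\in\mathbb B(z,20\rho).\tag{16}$$
Then a $\rho$-separated subset of $P(\mathbb B(z,20\rho))$ projects injectively onto a $(\rho/2)$-separated subset of a ball of radius $20\rho$ in $E$. By comparing volumes, it has at most $81^{\dim E}\le e^{5\dim E}$ points.

**(a)** Take $E=\mathbb R^q$.

**(b)** Set
$$t:=\frac\lambda{12}\ \text{ if }p=1,\qquad t:=\frac12\Big(\frac{\lambda(p-1)}{480}\Big)^{1/(2-p)}\ \text{ if }p>1,\qquad r:=\frac t{20}.$$
Call block $j$ *large* if $\|z_{[j]}\|>t$. Write $z=x+v$ with $x\in\Theta$ and $\|v\|\le1$. In a large block, $x$ or $v$ has norm above $t/2$. The number of large blocks is therefore at most
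$$k:=\frac7\lambda\Big(\frac2t\Big)^p+\frac4{t^2}=\mathcal O_p\big(\lambda^{-2/(2-p)}\big).$$
Let $E$ be spanned by their coordinates. The map $P$ acts blockwise. On every other block, each $z'\in\mathbb B(z,20\rho)$ has norm at most $2t$.

If $p=1$, then $2t=\eta\lambda$ and $0\in\partial\chi_j(0)$. So $P(z')$ vanishes on these blocks, and (16) holds.

If $p>1$, the proximal operator of a block fixes $0$ and is nonexpansive, so it maps $\mathbb B(0,2t)$ into itself. On this ball, $\lambda\|\cdot\|^p+\chi_j$ is strongly convex with modulus $\lambda p(p-1)(2t)^{p-2}\ge480$. The block operator is therefore Lipschitz there with constant $1/(1+480\eta)\le1/80$, and (16) holds again.

In both cases we may take $\kappa=5bk$.

To bound $\mathcal N$, choose $s>0$ with $7s^{2-p}/\lambda=(r/32)^2$. For $\theta\in\Theta$, set to zero every block of norm at most $s$. This moves $\theta$ by at most $r/32$ and leaves at most $k':=7/(\lambda s^p)$ nonzero blocks. An $(r/8)$-separated set thus becomes $(r/16)$-separated. It then lies in at most $(2q)^{k'}$ balls, each of dimension at most $bk'$ and radius $(7/\lambda)^{1/p}$. Comparing volumes gives $\log\mathcal N=\mathcal O_{p,\lambda,b}(\log2q)$.

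**(c)** Here $P$ soft-thresholds the singular values at $\lambda/6$. Each $z'\in\mathbb B(z,20\rho)$ equals $x+v$ with $\|x\|_*\le7/\lambda$ and $\|v\|_F\le21$. Both $x$ and $v$ have $\mathcal O(\lambda^{-2})$ singular values above $\lambda/12$. By Weyl's inequality, $P(z')-P(z)$ has rank at most some $k=\mathcal O(\lambda^{-2})$. Its Frobenius norm is at most $20\rho$.

By Candès and Plan (2011, Lemma 3.1), the matrices of rank at most $k$ and unit Frobenius norm are covered by $(9/s)^{(q_1+q_2+1)k}$ balls of radius $s\in(0,1)$. Take $s=1/80$ and discretize the norm in steps of $\rho/4$. This covers $P(\mathbb B(z,20\rho))$ by $81\cdot720^{(q_1+q_2+1)k}$ balls of radius $\rho/2$. Each ball contains at most one point of a $\rho$-separated set. $\square$

## C Proof of Theorem 4.3: The Lower Bound

We use the classical two-point method. States and actions lie in $\{-1,1\}$, and
$$\mathcal R(s,a)=sa,\qquad \mathbb P(s_0=1)=\frac{1+\mu}2,\qquad \pi_\theta(a|s)=\frac12+\frac a4\tanh\theta_1.$$
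The stated bounds on $R$, $G$, $M$, and the weights hold, and $J(\theta)=\frac\mu2\tanh\theta_1$. Since $Q$ is separable, the first coordinate of the gradient mapping depends only on $t:=\theta_1$. It equals
$$\psi_\mu(t):=\tfrac1{\eta'}\Big[\Psi\big(t+\tfrac{\eta'\mu}2\operatorname{sech}^2t\big)-t\Big],\qquad \Psi:=\operatorname{prox}_{\eta'\lambda|\cdot|^p}.$$

The function $\psi_{1/2}$ is continuous. It vanishes exactly where $\frac14\operatorname{sech}^2t\in\lambda\,\partial|t|^p$. Because $\lambda<1/4$, this happens at a single point $t_*$, and $t_*>0$. Put $t^+:=t+\eta'\psi_{1/2}(t)$. Whenever $t^+\ne0$,
$$\psi_{1/2}(t)=\tfrac14\operatorname{sech}^2t-\lambda p\operatorname{sign}(t^+)|t^+|^{p-1}.$$
Thus $|\psi_{1/2}|$ stays bounded away from zero as $|t|\to\infty$. For small $\varepsilon_0$, it follows that $|\psi_{1/2}(t)|\le2\varepsilon_0$ forces $t,t^+\in[t_*/2,2t_*]$.

On $[t_*/2,\infty)$, the inverse of $\Psi$ is the increasing Lipschitz map $y\mapsto y+\eta'\lambda py^{p-1}$. So there is $c_1>0$ such that, for all such $t$ and all $\mu\ge1/2$,
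$$\psi_\mu(t)-\psi_{1/2}(t)\ge c_1(\mu-\tfrac12).$$

The two MDPs have parameters $1/2$ and $\mu:=1/2+5\varepsilon/c_1$. We shrink $\varepsilon_0$ so that $\mu\le3/4$. Consider the event $\mathcal E:=\{|\psi_{1/2}(\widetilde\theta_1)|\le2\varepsilon\}$, on which $\psi_\mu(\widetilde\theta_1)\ge3\varepsilon$. By Markov's inequality, $\mathcal E$ has probability at least $3/4$ under the first MDP and at most $1/4$ under the second.

Under any behavior policy, the Kullback–Leibler divergence between the two laws of one trajectory is at most
$$\frac{(\mu-1/2)^2}{1-\mu^2}\le\frac{75\varepsilon^2}{c_1^2}.$$
The chain rule and the data-processing inequality now give, with the expectation under the first MDP,
$$\frac{75\varepsilon^2}{c_1^2}\,\mathbb E[\mathcal T_{\rm traj}]\ge\operatorname{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac14)\big)=\tfrac12\log3.\qquad\square$$
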